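# Sampling Periods for Consensus of Hybrid Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of sampling periods can produce consensus in a network of continuous-time and discrete-time single integrators. We use the protocol of Zheng, Ma and Wang in which neighbours are sampled periodically and each continuous-time agent reads its own state in real time. For finite directed graphs with arbitrary nonnegative weights, we give a complete answer. The possible sets are the empty set, the half-line, and all bounded finite unions of open intervals of which one starts at zero. We also show that consensus forces the sampling period times the mean degree of the discrete-time agents to be less than 3.58, however many continuous-time agents are present. No constant below 3.1 has this property. In contrast, any network can be brought to consensus at any given period by attaching discrete-time agents to which the original agents give arbitrarily little weight. A six-agent example loses and then regains consensus as the period grows.

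## I. Introduction

Consensus theory relates the agreement of interacting agents to the graph through which they communicate. For single integrators, the basic criteria are due to Jadbabaie et al. [2], Olfati-Saber and Murray [3], and Ren and Beard [4]. Xiao and Wang [5] treated continuous-time agents that receive only sampled information from their neighbours. These results concern dynamics in which each new state is a convex combination of old ones.

Zheng, Ma and Wang [1] introduced hybrid multi-agent systems, in which continuous-time and discrete-time agents share one network. In their second protocol, each continuous-time agent compares the samples of its neighbours with its own current state. They proved that consensus is equivalent to the existence of a directed spanning tree, provided that the sampling period $h$ and the degree $d_i$ of each discrete-time agent satisfy $hd_i<1$. They also noted that the continuous-time agents do not enter this restriction. The model has since been extended to second-order agents [6], malicious agents [7] and other consensus problems [8].

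The effect of large parameters has been studied in related settings. Yu et al. [9] gave exact conditions on the sampling period for second-order agents. Wu et al. [10] found a critical sampling interval for mean-square consensus on random networks. Duan et al. [11] showed that a synchronized region can have any number of components when the dimension of the node dynamics may grow. Bu et al. [12] bounded the number of intervals of stabilizing output feedback gains.

Once $hd_i>1$, a discrete-time agent overshoots the weighted mean of its neighbours. A continuous-time agent never does. How much overshoot can the continuous-time agents absorb, and what can the set of successful periods look like? We know of no earlier answer to either question. For the second protocol of [1], on finite directed graphs with arbitrary nonnegative weights, we prove three results.

1. Consensus forces the mean of $hd_i$ over the discrete-time agents to be less than 3.58. The best constant is at least 3.1.
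2. Adding discrete-time agents can produce consensus in any network at any given period.
3. We determine exactly which sets occur as the set of successful periods of some network. Any finite pattern of closed gaps occurs, including isolated failing periods.

Compared with the construction in [11], the third result prescribes the set itself, uses only scalar agents with nonnegative weights, and has a matching converse.

Section II sets up the model, Section III proves the results, Section IV gives an example, and Section V concludes.

**Notation:** $\mathbf 1$ is the all-ones vector, $\mathbf e_1$ is the first coordinate vector, and $\mathrm i^2=-1$. Inequalities between vectors or matrices are entrywise. $\|\cdot\|$ is the maximum absolute row sum, and $\rho(\cdot)$ is the spectral radius. A matrix or polynomial is *Schur* if its eigenvalues or roots lie in the open unit disc.

## II. Preliminaries

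### A. Graph theory

A weighted directed graph on finitely many agents is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$ *listens to* agent $j$ if $a_{ij}>0$, in which case information flows from $j$ to $i$. The degree of $i$ is $d_i=\sum_j a_{ij}$, and the Laplacian is $\mathscr L=\operatorname{diag}\{d_i\}-[a_{ij}]$.

A *leader* is an agent of degree zero, and the other agents are then its *followers*. Deleting the row and column of the leader from $\mathscr L$ gives the *follower block*.

A real square matrix $M$ is *grounded* if its off-diagonal entries are nonpositive and $M\mathbf 1>0$. It is then the follower block of a graph in which follower $i$ listens to the leader with weight $(M\mathbf 1)_i$. For small $h>0$ we have $I-hM\ge0$ and $\|I-hM\|<1$. Hence $M^{-1}=h\sum_{k\ge0}(I-hM)^k$ is nonnegative with positive diagonal.

### B. Hybrid multi-agent system

A *network* is a weighted directed graph whose agents are partitioned into a set $\mathcal C$ of continuous-time agents and a set $\mathcal D$ of discrete-time agents. Either set may be empty. With $t_k=kh$, the system in Case 2 of [1] is

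$$
\begin{cases}
\dot x_i(t)=\sum_j a_{ij}\big(x_j(t_k)-x_i(t)\big),\quad t\in(t_k,t_{k+1}], & i\in\mathcal C,\\[2pt]
x_i(t_{k+1})=x_i(t_k)+h\sum_j a_{ij}\big(x_j(t_k)-x_i(t_k)\big), & i\in\mathcal D.
\end{cases}\tag{1}
$$

Integration gives

$$x(t_{k+1})=Px(t_k),\qquad P=I-H\mathscr L,\qquad H=\operatorname{diag}\{h_i\},$$

where $h_i=\int_0^h e^{-d_it}\,dt$ for $i\in\mathcal C$ and $h_i=h$ for $i\in\mathcal D$. The matrix $P$ has unit row sums and nonnegative off-diagonal entries. Its diagonal entries are $e^{-d_ih}$ on $\mathcal C$ and $1-hd_i$ on $\mathcal D$.

**Definition 1.** The *consensus set* $S$ of a network consists of the periods $h>0$ such that, for every initial state, $x_i(t_k)-x_j(t_k)\to0$ for all $i,j$, and $x_i(t)-x_j(t)\to0$ for all $i,j\in\mathcal C$.

Multiplying all weights by $c>0$ replaces $P(h)$ by $P(ch)$, and therefore replaces $S$ by $S/c$.

**Lemma 1** ([1, Theorem 2]). *If $hd_i<1$ for all $i\in\mathcal D$, then $h\in S$ if and only if the graph has a directed spanning tree.*

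**Lemma 2.** *We have $h\in S$ if and only if $\det(zI-P)/(z-1)$ is Schur. If there is a leader, this holds if and only if the principal submatrix of $P$ on the followers is Schur.*

*Proof.* Between samples, each continuous-time state is a convex combination of the last sampled states. So consensus holds exactly when the powers of the map induced by $P$ on $\mathbb R^n/\mathbb R\mathbf 1$ tend to zero. The stated polynomial is the characteristic polynomial of this map. For the last claim, expand the determinant along the row of the leader. ∎

## III. Main results

We first consider what continuous-time agents can do for an overshooting network, and then what discrete-time agents can do. The two kinds are then combined to realize every possible consensus set.

### A. Case 1: Help from continuous-time agents

The following bound comes from a weighted logarithmic integral, in the spirit of the classical integral constraints on feedback systems [13].

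**Theorem 1.** *Suppose that $h\in S$ and that $J=\{i\in\mathcal D: hd_i>1\}$ is nonempty. Then*

$$\Big(\frac1{|J|}\sum_{i\in J}(hd_i-1)^2\Big)^{1/2}<2.58.\tag{2}$$

*Consequently, every network with $\mathcal D\neq\emptyset$ satisfies*

$$\frac h{|\mathcal D|}\sum_{i\in\mathcal D}d_i<3.58\qquad\text{for all }h\in S.\tag{3}$$

*Conversely, for each $\kappa\in(1,3.1)$ there is a network with $1\in S$ whose only discrete-time agent has degree $\kappa$.*

*Proof.* **(Upper bound)** Put $b_i=hd_i-1$ for $i\in J$, and let $R$ be the set of all agents outside $J$. The rows of $P$ indexed by $R$ are nonnegative. Thus $\rho(P_{RR})\le1$, and telescoping gives $\sum_{k\ge0}P_{RR}^kP_{RJ}\mathbf 1\le\mathbf 1$. For $|w|<1$, form the Schur complement

$$
\Phi(w)=I-wP_{JJ}-\sum_{k\ge0}w^{k+2}P_{JR}P_{RR}^kP_{RJ}
=I+w\operatorname{diag}\{b_i\}-\sum_{k\ge1}G_kw^k .
$$

Terms involving $R$ are omitted if $R$ is empty. Here $G_k\ge0$, the diagonal of $G_1$ is zero, and row $i$ of $\sum_kG_k$ has sum at most $1+b_i$.

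Fix $r\in(0,1)$, and write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$. Let $Y_i(\theta)$ be the squared Euclidean norm of row $i$ of $\Phi(re^{\mathrm i\theta})$. By Parseval's identity,

$$\langle Y_i\rangle\le1+b_i^2+(1+b_i)^2=2(1+b_i+b_i^2).\tag{4}$$

Lemma 2 gives $\rho(P)=1$. Hence

$$f(w)=\det\Phi(w)=\frac{\det(I-wP)}{\det(I-wP_{RR})}$$

is holomorphic and has no zeros in $|w|<1$. The coefficient of $w^2$ in $\log f$ is

$$-\tfrac12\big(\operatorname{tr}P^2-\operatorname{tr}P_{RR}^2\big)\le-\tfrac12\sum_{i\in J}b_i^2,$$

because the off-diagonal entries of $P$ are nonnegative. Take the weight $\varphi(\theta)=1-\cos2\theta\ge0$. Since $f(0)=1$, Fourier expansion and Hadamard's inequality give

$$\frac{r^2}2\sum_{i\in J}b_i^2\le\big\langle\varphi\log|f(re^{\mathrm i\theta})|^2\big\rangle\le\sum_{i\in J}\langle\varphi\log Y_i\rangle.\tag{5}$$

We have $\langle\varphi\rangle=1$. The Fourier series $\log\varphi=-\log2-2\sum_{k\ge1}k^{-1}\cos2k\theta$ gives $\langle\varphi\log\varphi\rangle=1-\log2$. Apply Jensen's inequality to $Y_i/\varphi$ with density $\varphi$, and use (4):

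$$\langle\varphi\log Y_i\rangle\le\log\langle Y_i\rangle+1-\log2\le1+\log(1+b_i+b_i^2).$$

Let $\sigma$ be the left side of (2). Letting $r\to1$ in (5) and using the concavity of $y\mapsto\log(1+\sqrt y+y)$, we obtain

$$\sigma^2/2-1-\log(1+\sigma+\sigma^2)\le0.$$

The left side increases for $\sigma\ge2$ and exceeds $0.002$ at $\sigma=2.58$. This proves (2). Inequality (3) follows from the Cauchy–Schwarz inequality, since $hd_i\le1$ on $\mathcal D\setminus J$.

**(Lower bound)** Consider

$$
\begin{aligned}
p(w)&=1+2.1w-2w^3-0.6w^4-0.4w^6-0.1w^9\\
&=\tfrac1{10}(1-w)(1+w)^4(10-9w+7w^2-3w^3+w^4).
\end{aligned}
$$

After the substitution $w\mapsto-w$, the last factor has positive decreasing coefficients. By the Eneström–Kakeya theorem, it has no zeros in $|w|<1$, and so neither does $p$. Put $t=(\kappa-1)/2.1\in(0,1)$. Then $p(t)>0$.

Take a continuous-time leader, one discrete-time agent, and a chain of eight continuous-time agents. The first member of the chain listens to the discrete-time agent and each other member listens to its predecessor, always with weight $d$. The discrete-time agent listens to members $2,3,5,8$ with weights $2t^3,\ 0.6t^4,\ 0.4t^6,\ 0.1t^9$, and to the leader with weight $p(t)$. Its degree is $1+2.1t=\kappa$.

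Set $h=1$ and let $d\to\infty$. Each member of the chain becomes a unit delay, so the characteristic polynomial of the followers tends to $z^9p(t/z)$. The roots of this polynomial have modulus at most $t$. Hence $1\in S$ for large $d$. ∎

**Remark 1.** Suppose that the graph has a directed spanning tree, $\mathcal D\ne\emptyset$, and all discrete-time agents have the same degree $d>0$. Then
$$(0,1/d)\subseteq S\subseteq(0,3.58/d).$$
For such networks, the restriction in [1] is exact up to a universal factor.

### B. Case 2: Help from discrete-time agents

Attaching new agents cannot decrease the existing degrees. So continuous-time agents cannot rescue a network that violates (3). We now show that discrete-time agents can.

The key lemma enlarges an admissible period by a fixed factor. Its proof adapts two classical devices: moving singularities in stages, as in the proof of Runge's theorem, and using a dominant positive pole to obtain nonnegative coefficients, as in positive realization theory [14].

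**Lemma 3.** *Let $M$ be grounded, let $h>0$, and suppose that $I-hM$ is Schur. For every $\varepsilon>0$ there is a grounded matrix*

$$M'=\begin{bmatrix}M&-U\\-V&W\end{bmatrix}$$

*with the following properties.*

*(a) $I-\frac32hM'$ is Schur.*

*(b) $\|U\|<\varepsilon$. Moreover, whenever $|1+hs|\ge1$, the matrix $sI+W$ is invertible and $\|U(sI+W)^{-1}V\|<\varepsilon$.*

*Proof.* By scaling, assume $h=1$, and put $A=I-M$. We use the variable $w=1/(1+s)$. The condition $|1+\frac32s|\ge1$ becomes $|3-w|\ge2|w|$, which says that $w$ lies in the disc

$$\Omega=\{w:|w+1|\le2\}.$$

*Step 1: a positive series.* Let $y^T=\mathbf 1^TM^{-1}>0$, so that $y^T(I-A)=\mathbf 1^T$. Choose $q\in(\rho(A),1)$ so close to $1$ that $y^T(qI-A)>0$, and set

$$\Gamma(w)=\frac{w^2}{1-qw}\,\mathbf 1y^T.$$

Then

$$\Gamma(w)(I-wA)=w^2\mathbf 1y^T+\sum_{k\ge3}w^kq^{k-3}\,\mathbf 1y^T(qI-A).$$

Hence there are $c_1,c_2>0$ such that, for every $k\ge2$, all entries of the $k$th coefficient lie in $[c_1q^k,c_2q^k]$. Since $1/q\notin\Omega$, the matrix $I-\eta\Gamma(w)$ is invertible on $\Omega$ for all small $\eta>0$. Fix such an $\eta$. The further smallness required of it below depends only on $M$, $q$ and $\varepsilon$.

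*Step 2: removing the zeros of $\det(I-wA)$.* Choose $r>1/q$ with $r\rho(A)<1$. The functions

$$E_m(w)=\exp\Big(-\sum_{k=1}^m\frac{w^kA^k}k\Big)$$

are entire, have real coefficients, are invertible everywhere, and equal $I-wA+O(w^2)$. They converge to $I-wA$ uniformly on $|w|\le r$.

Take $m$ large, and then let $E$ be a Taylor polynomial of $E_m$ of high degree. Then $E$ is invertible on $\Omega$. Write

$$\Delta(w)=E(w)-(I-wA)=\sum_{k\ge2}\Delta_kw^k.$$

Since $r>1/q$, Cauchy's estimates show that $\xi=\sum_k\|\Delta_k\|q^{-k}$ can be made arbitrarily small. Define

$$
\begin{aligned}
C(w)&=I-wA-(I-\eta\Gamma(w))E(w)\\
&=\eta\Gamma(w)(I-wA)-(I-\eta\Gamma(w))\Delta(w).
\end{aligned}\tag{6}
$$

The $j$th coefficient of $I-\eta\Gamma$ has norm at most $c_3q^j$, with $c_3$ independent of $E$. So the $k$th coefficient of $(I-\eta\Gamma)\Delta$ has norm at most $c_3\xi q^k$, and it vanishes for $k\le1$. Arrange that $c_3\xi\le\eta c_1$. Then $C(w)=\sum_{k\ge2}C_kw^k$, and all entries of $C_k$ lie in $[0,2\eta c_2q^k]$. In particular $\|C(1)\|\le c_4\eta$, with $c_4$ depending only on $M$ and $q$.

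*Step 3: realization by agents.* Since $(1-qw)C(w)$ is a polynomial, there is $\ell\ge1$ such that

$$\frac{C(w)}w=\sum_{k=1}^{\ell-1}C_{k+1}w^k+C_{\ell+1}\frac{w^\ell}{1-qw}.$$

Put $\vartheta=2^{-1/\ell}$, $\mu_k=1$ for $k<\ell$, and $\mu_\ell=1-q$. Call the old followers layer $0$, and add layers $1,\dots,\ell$ of the same size. Agent $i$ of layer $k$ listens to agent $i$ of layer $k-1$ with weight $\vartheta\mu_k$, and to the leader with weight $(1-\vartheta)\mu_k$. This defines $V$ and a triangular matrix $W$ with diagonal entries $\mu_k$. Finally, set

$$U=[U_1,\dots,U_\ell],\qquad U_k=\vartheta^{-k}\mu_k^{-1}C_{k+1}\ge0.$$

The $k$th block of $(sI+W)^{-1}V$ is $\prod_{j\le k}\frac{\vartheta\mu_j}{s+\mu_j}\,I$. Therefore

$$U(sI+W)^{-1}V=C(w)/w,\qquad \|U\|\le2\|C(1)\|.$$

Also $\|C(w)/w\|\le\|C(1)\|$ for $|w|\le1$. The matrix $sI+W$ can be singular only at $s=-1$ and $s=q-1$, and at both points $|1+s|<1$ and $|1+\frac32s|<1$. For small $\eta$, it follows that $M'$ is grounded and satisfies (b).

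Since $sI+M=w^{-1}(I-wA)$, equation (6) gives

$$\det(sI+M')=\det(sI+W)\,\det\!\big(w^{-1}(I-\eta\Gamma(w))E(w)\big).$$

If $|1+\frac32s|\ge1$, then $w\in\Omega$ and both factors are nonzero. This proves (a). ∎

**Theorem 2.** *Let any network, any $h>0$ and any $\varepsilon>0$ be given. One can add finitely many discrete-time agents so that the enlarged network is strongly connected and reaches consensus at period $h$. The weights among the original agents are unchanged, and each original agent gives total weight $\varepsilon$ to the new agents.*

*Proof.* Add a discrete-time leader to which every original agent listens with weight $\varepsilon$. Let $H$ be the diagonal matrix of the $h_i$ of the original agents, computed with their new degrees $d_i+\varepsilon$. The matrix $M=h^{-1}H(\mathscr L+\varepsilon I)$ is grounded, so $I-(2/3)^jhM$ is Schur for some $j\ge1$.

Applying Lemma 3 $j$ times gives a grounded matrix $M'$ with leading block $M$ such that $I-hM'$ is Schur. Put $H'=\operatorname{diag}\{H,hI\}$. The matrix $h(H')^{-1}M'$ is grounded and has leading block $\mathscr L+\varepsilon I$. Use it as the follower block, with all new agents of discrete-time type. The transition matrix of the followers is then $I-hM'$, so consensus holds by Lemma 2.

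Every follower listens to the leader. Now let the leader listen to every follower with a small weight. The graph becomes strongly connected, and consensus persists by Lemma 2 and continuity of roots. ∎

**Remark 2.** Theorem 2 shows that the mean in (3) cannot be replaced by the maximum, whatever the constant. Together with (2), it also shows that a strongly overshooting network can be rescued only by adding agents that overshoot too.

### C. Case 3: All possible consensus sets

We first build a network with a single gap. Discrete-time agents form a stable amplifier. Continuous-time agents close a feedback loop around it, and the loop gain reaches one only for $z$ near $-1$ and $h$ near $1$.

A $C^2$ function on a compact interval or cylinder has a *strict peak* if it has a unique maximizer, this point is interior, and the Hessian there is negative definite. Every sufficiently $C^2$-close function also has a strict peak, at a nearby point.

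**Lemma 4.** *For every $B>2$ there is $\lambda_0>1$ with the following property. For each $\lambda\in[1,\lambda_0]$, there are $\alpha\in(\frac12,2)$ and a network with a discrete-time leader such that*

$$S\cap(0,B]=(0,B]\setminus[\alpha,\lambda\alpha].$$

*Proof.* *Step 1: the amplifier.* For a grounded matrix $M$, write

$$\Pi(s)=1.8\,\mathbf e_1^T(sI+M)^{-1}\mathbf e_1 .$$

Start with $M=[1.9]$. Then $I-M$ is Schur and $\Pi(-2)=-18$. Apply Lemma 3 at the periods $h=1,\frac32,\frac94,\dots$ until a period of at least $B$ is reached.

At each stage $|1-2h|\ge1$, so $M-2I$ is invertible and (b) applies at $s=-2$. The leading block of $(sI+M')^{-1}$ is $(sI+M-U(sI+W)^{-1}V)^{-1}$. Hence each stage can be made to change $\Pi(-2)$ and the first row sum arbitrarily little. We obtain a grounded matrix $M$ with

$$(M\mathbf 1)_1>1.8,\qquad\Pi(-2)<-8,\qquad I-hM\text{ Schur for all }h\in(0,B].$$

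The last property passes from one period to all smaller ones by convexity of the unit disc. Also $0\le\Pi(0)\le1$, because $M^{-1}\ge0$ and $1.8\,\mathbf e_1\le M\mathbf 1$.

Take a leader and followers, all of discrete-time type, with follower block $M$. Fix $h_0\in(0,\frac12)$ with $h_0\max_iM_{ii}<1$.

*Step 2: the loop.* Let $v$ be a convex combination of states of agents. To listen to $v$ with weight $d$ means to split $d$ among those agents in the same proportions. A continuous-time agent that listens only to $v$, with weight $d$, has sampled transfer function

$$\delta_d(z,h)=\frac{1-e^{-dh}}{z-e^{-dh}}.$$

Form a chain of such agents fed by $v$, and take as output a convex combination of $v$ and the states in the chain. This realizes any polynomial in $\delta_d$ with nonnegative coefficients summing to one.

Feed the state of follower 1 through two such chains in series, realizing

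$$\tfrac12\big(\delta_d^N+\delta_d^{2N}\big)\qquad\text{and}\qquad\big(\tfrac12(1+\delta_{d'}^2)\big)^K.$$

The positive integers $N,K$ and the weights $d,d'$ are chosen below. For $\gamma\in[0,1]$, let follower 1 move weight $1.8\gamma$ from the leader to the output of the second chain. This output involves only continuous-time agents, so no self-loop arises. The graph has a directed spanning tree, and Lemma 1 gives $(0,h_0]\subseteq S$.

Let $Q_\gamma$ be the transition matrix of the followers. The matrix $Q_0$ is block triangular and is Schur for $h\le B$. Since $Q_\gamma-Q_0$ has rank at most one,

$$\det(zI-Q_\gamma)=\det(zI-Q_0)\,\big(1-\gamma T(z,h)\big),\tag{7}$$

where

$$T=T_1\Big(\frac{1+\delta_{d'}^2}2\Big)^K,\qquad T_1=\Pi\Big(\frac{z-1}h\Big)\,\frac{\delta_d^N+\delta_d^{2N}}2.$$

For $h\in[h_0,B]$, the function $T(\cdot,h)$ is holomorphic on $|z|\ge1$ and vanishes at infinity.

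*Step 3: selecting the period.* Take $N$ odd, and define $d$ by $\tanh^N(d/2)=\frac12$. Since $\delta_d(-1,h)=-\tanh(dh/2)$,

$$T_1(-1,h)=g(h)\psi(h)\big(1-\psi(h)\big),$$

where $g(h)=-\frac12\Pi(-2/h)$ and $\psi(h)=\tanh^N(dh/2)$. The function $g$ is smooth on $[h_0,B]$, does not depend on $N$, and satisfies $g(1)>4$. As $N\to\infty$, we have $d\to\infty$ and

$$\psi(1+x/d)=2^{-\operatorname{artanh}(e^{-d-x})/\operatorname{artanh}(e^{-d})}\ \longrightarrow\ \psi_\infty(x)=2^{-e^{-x}}.$$

The convergence is locally uniform for complex $x$, so it holds in $C^2$ on compact real intervals. Thus $T_1(-1,1+x/d)$ converges in the same sense to $g(1)\psi_\infty(1-\psi_\infty)$. On every interval $[-x_0,x_0]$, this limit is positive and has a strict peak at $0$ of height $g(1)/4>1$.

Choose $x_0$ so large that

$$\max_{[h_0,B]}|g|\cdot\max\{\psi_\infty(-x_0),\,1-\psi_\infty(x_0)\}<1.$$

The function $\psi$ is increasing with values in $(0,1)$. So for large $N$ we have $|T_1(-1,h)|<1$ for all $h\in[h_0,B]$ with $|h-1|\ge x_0/d$. We may therefore fix $N$ so that $T_1(-1,\cdot)^2$ has a strict peak on $[h_0,B]$ at some $h_1\in(\frac12,2)$, with $\mu:=T_1(-1,h_1)>1$.

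*Step 4: selecting the frequency.* On the cylinder $X=(\mathbb R/2\pi\mathbb Z)\times[h_0,B]$, put

$$F_1(\theta,h)=|T_1(-e^{\mathrm i\theta},h)|^2,\qquad F_2(\theta,h)=F_1(\theta,h)\cos^{2K}\theta.$$

The function $F_1$ is smooth and is even about both $\theta=0$ and $\theta=\pi$. Hence there is $c>0$ such that

$$F_1(\theta_0+\theta,h)\le F_1(\theta_0,h)+c\theta^2\qquad\text{for }\theta_0\in\{0,\pi\}.$$

Moreover $F_1(0,h)\le\mu^2$ and $F_1(\pi,h)=\Pi(0)^2\le1$. Fix $K>c$. For $0<|\theta|\le\pi/2$ we have $\cos^2\theta\le e^{-\theta^2}$, and so

$$F_2(\theta,h)\le(\mu^2+c\theta^2)e^{-K\theta^2}<\mu^2,\qquad F_2(\pi+\theta,h)\le(1+c\theta^2)e^{-K\theta^2}\le1.$$

Thus $(0,h_1)$ is the unique maximizer of $F_2$. The Hessian there is diagonal by evenness. Its entries are negative, by Step 3 and by $\partial_\theta^2F_2\le2c-2K\mu^2<0$. So $F_2$ has a strict peak.

As $d'\to\infty$, we have $\delta_{d'}\to1/z$ in $C^2(X)$, where $z=-e^{\mathrm i\theta}$. Hence

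$$F(\theta,h):=|T(-e^{\mathrm i\theta},h)|^2\longrightarrow F_2(\theta,h)\quad\text{in }C^2(X).$$

For large fixed $d'$, the function $F$ therefore has a strict peak near $(0,h_1)$. Since $F$ is even in $\theta$ and its maximizer is unique, the peak is at a point $(0,h_*)$. We may assume that $h_*\in(\frac12,2)$ and $\mu_*:=T(-1,h_*)>1$.

*Step 5: selecting the gain.* Choose a closed square $Z$ centred at $(0,h_*)$ on which $\frac12<h<2$, $T(-1,h)>0$, and $F$ is strictly concave. By concavity and evenness,

$$|T(-e^{\mathrm i\theta},h)|\le T(-1,h)\quad\text{on }Z.\tag{8}$$

Choose $\gamma_1\in(1/\mu_*,1)$ such that $\gamma_1^2F<1$ outside the interior of $Z$. For $\gamma\in[1/\mu_*,\gamma_1]$, strict concavity shows that

$$\{h\in[h_0,B]:\gamma T(-1,h)\ge1\}=[\alpha_\gamma,\beta_\gamma]\subset(\tfrac12,2),$$

with endpoints continuous in $\gamma$. The endpoints coincide at $\gamma=1/\mu_*$ and are distinct at $\gamma=\gamma_1$.

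If $h\in[\alpha_\gamma,\beta_\gamma]$, the real function $z\mapsto1-\gamma T(z,h)$ is nonpositive at $-1$ and tends to $1$ as $z\to-\infty$. By (7), $Q_\gamma$ has an eigenvalue in $(-\infty,-1]$, so $h\notin S$.

For every other $h\in[h_0,B]$, inequality (8) and the choice of $\gamma_1$ give $\gamma|T|<1$ on $|z|=1$. The maximum principle extends this to $|z|\ge1$. By (7), $Q_\gamma$ is Schur, so $h\in S$.

Finally, put $\lambda_0=\beta_{\gamma_1}/\alpha_{\gamma_1}$. By continuity, $\beta_\gamma/\alpha_\gamma$ takes every value in $[1,\lambda_0]$. ∎

**Theorem 3.** *A set $S\subseteq(0,\infty)$ is the consensus set of system (1) on some finite network with nonnegative weights if and only if $S=\emptyset$, or $S=(0,\infty)$, or*

$$S=(0,\tau)\setminus\bigcup_{j=1}^k[\alpha_j,\beta_j]\tag{9}$$

*for some $\tau\in(0,\infty)$, some integer $k\ge0$, and numbers $0<\alpha_j\le\beta_j<\tau$.*

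*Proof.* **(Sufficiency)** Two isolated agents give $\emptyset$. A leader and a continuous-time agent listening to it give $(0,\infty)$. A leader and a discrete-time agent listening to it with weight $2/\tau$ give $(0,\tau)$.

Now let $k\ge1$. Put $B=2\tau/\min_j\alpha_j>2$, and take $\lambda_0$ from Lemma 4. After subdividing the closed intervals in (9), we may assume that $\beta_j/\alpha_j\le\lambda_0$ for every $j$.

For each $j$, take the network of Lemma 4 with $\lambda=\beta_j/\alpha_j$, and multiply its weights by $\alpha/\alpha_j$. Since $B\alpha_j/\alpha>\tau$, the consensus set $S_j$ of the resulting network satisfies

$$S_j\cap(0,\tau)=(0,\tau)\setminus[\alpha_j,\beta_j].$$

Take these networks together with the one for $(0,\tau)$, and identify their leaders. The transition matrix of the followers is block diagonal. By Lemma 2, the consensus set is $(0,\tau)\cap\bigcap_jS_j$, which is (9).

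**(Necessity)** If there is no directed spanning tree, there are two disjoint nonempty groups of agents, each listening to nobody outside itself. Giving them different constant initial values shows that $S=\emptyset$.

Otherwise, $S$ contains all small periods by Lemma 1. If no discrete-time agent has positive degree, Lemma 1 gives $S=(0,\infty)$. In the remaining case, $S$ is bounded by (3).

By the Schur–Cohn criterion [15], a real monic polynomial of a given degree is Schur if and only if finitely many fixed polynomials in its coefficients are positive. The coefficients of $\det(zI-P)/(z-1)$ are entire functions of $h$. So $S$ is the set of $h>0$ at which finitely many real entire functions are all positive. None of them vanishes identically, because $S\ne\emptyset$. Each therefore has finitely many zeros in any bounded interval. Hence $S$ is a bounded finite union of open intervals, one of which starts at zero. Every such set has the form (9). ∎

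**Remark 3.** Gaps require both kinds of agents and asymmetric weights. To see this, assume that the graph has a directed spanning tree.

- If $\mathcal D=\emptyset$, then $S=(0,\infty)$.
- If $\mathcal C=\emptyset$, then $P=I-h\mathscr L$, and $S$ is an interval by convexity of the unit disc. The first protocol of [1] has the same transition matrix, so it has no gaps either.
- If $a_{ij}=a_{ji}$, then $H\mathscr L$ is similar to $H^{1/2}\mathscr LH^{1/2}$. So $h\in S$ exactly when $2H^{-1}-\mathscr L$ is positive definite. Every $h_i$ increases with $h$, and $S$ is again an interval.

## IV. Numerical example

The networks constructed above may be very large, but a gap already occurs with six agents.

**Example 1.** Let $\mathcal C=\{1,2,3\}$ and $\mathcal D=\{4,5,6\}$, with nonzero weights

$$a_{15}=\tfrac12\log2,\quad a_{25}=a_{32}=10,\quad a_{41}=0.303,\quad a_{43}=0.1,\quad a_{46}=0.597,\quad a_{54}=1.$$

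Agent 6 is the leader, and Lemma 1 gives $(0,1)\subseteq S$. With $q=2^{-h/2}$ and $r=e^{-10h}$, the characteristic polynomial of the followers is

$$\chi(z)=(z-1+h)^2(z-q)(z-r)^2-h^2\big[0.303(1-q)(z-r)^2+0.1(1-r)^2(z-q)\big].$$

At $h=1.9$ we find $\chi(-1)\approx0.0051>0$. Since $\chi$ is monic of odd degree, it has a root below $-1$, and consensus fails.

At $h=2$, the coefficients of $\chi$ agree within $10^{-7}$ with those of

$$z^5+1.5z^4-1.106z^2-0.4z+0.2.$$

To three decimals, the reflection coefficients in the Schur–Cohn recursion are $0.200$, $-0.729$, $0.103$, $0.682$ and $0.982$. All have modulus below one, so consensus holds. Sampling this network slightly faster than $h=2$, at $h=1.9$, therefore destroys consensus.

## V. Conclusions

For the second protocol of [1] on weighted directed graphs, we have determined all possible consensus sets. Continuous-time agents can absorb only a bounded mean overshoot of the discrete-time agents, while additional discrete-time agents can rescue any network at any given period.

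Three questions remain open. We have located the best constant in (3) only within $[3.1,3.58]$. We have not estimated how many agents Theorems 2 and 3 require. The networks that realize (9) have a leader, and we do not know whether every such set can be realized on a strongly connected graph.

## References

[1] Y. Zheng, J. Ma and L. Wang, "Consensus of hybrid multi-agent systems," arXiv:1512.03189, 2015. Case and theorem numbers refer to this version.

[2] A. Jadbabaie, J. Lin and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[3] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.

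[5] F. Xiao and L. Wang, "Asynchronous consensus in continuous-time multi-agent systems with switching topology and time-varying delays," arXiv:math/0611932, 2006.

[6] Y. Zheng, Q. Zhao, J. Ma and L. Wang, "Second-order consensus of hybrid multi-agent systems," *Syst. Control Lett.*, vol. 125, 2019.

[7] Y. Shang, "Consensus of hybrid multi-agent systems with malicious nodes," *IEEE Trans. Circuits Syst. II*, vol. 67, pp. 685–689, 2020.

[8] M. Donganont, *Consensus Problems in Hybrid Multi-Agent Systems*, thesis, University of Waterloo, 2022.

[9] W. Yu, W. X. Zheng, G. Chen, W. Ren and J. Cao, "Second-order consensus in multi-agent dynamical systems with sampled position data," *Automatica*, vol. 47, pp. 1496–1503, 2011.

[10] J. Wu, Z. Meng, T. Yang, G. Shi and K. H. Johansson, "Critical sampling rate for sampled-data consensus over random networks," *Proc. IEEE Conf. Decision and Control*, 2015.

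[11] Z. Duan, G. Chen and L. Huang, "Disconnected synchronized regions of complex dynamical networks," arXiv:0706.2899, 2007.

[12] J. Bu, A. Mesbahi and M. Mesbahi, "On topological properties of the set of stabilizing feedback gains," arXiv:1904.08451, 2019.

[13] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[14] L. Benvenuti and L. Farina, "A tutorial on the positive realization problem," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[15] E. I. Jury, *Theory and Application of the z-Transform Method*. Wiley, 1964.
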